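# Sharp lower bounds for fuzzy steepest descent on a single strongly convex quadratic problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagalo, Compaoré and Dalié proposed a steepest descent method with Armijo line search for fuzzy multiobjective problems. We determine how slowly it can converge. For each level α < 1 we construct one triangular fuzzy objective, in a fixed dimension and with strongly convex quadratic endpoints, that has the following property. A nonincreasing nonnegative sequence is an eventual lower bound for the criticality measure |ζ(x^q)| of some run if and only if it is summable. Only the starting point depends on the sequence. Hence the iteration bound o(1/ε), which holds for smooth nonconvex problems bounded below, is optimal even for this problem. The iterates can also approach their limit arbitrarily slowly. For any prescribed steps that are bounded away from zero and at most 1/L, where L is the Lipschitz constant of the endpoint gradients, the same characterization holds with the norm of the descent direction in place of |ζ|.

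**2020 AMS Classification:** 90C29, 90C60, 90C70

**Keywords:** Fuzzy multiobjective optimization, Steepest descent, gH-gradient, Lower bound, Arbitrarily slow convergence.

## 1. Introduction

The steepest descent method of Fliege and Svaiter [4] decreases several objectives at once without fixing weights for them. For real-valued objectives with Lipschitz gradients, its speed is well understood. If the objectives are bounded below, the squared norm of the direction falls below ε within O(1/ε) iterations. If they are strongly convex and the step is 1/L, the iterates converge linearly [5, 18].

Mondal and Ghosh [13] extended the method to interval-valued objectives through the generalized Hukuhara (gH) gradient. Newton [14] and proximal gradient [10] versions followed, the latter with a global rate for nonconvex problems. Nagalo, Compaoré and Dalié [15] treated fuzzy objectives through their α-cuts. They showed that accumulation points are Pareto critical, and they estimated the cost in terms of a cap on the number of iterations. They did not relate that cap to the tolerance. One might expect their theorem to improve to linear convergence, at least for strongly convex quadratic objectives.

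The lower bounds known to us do not exclude this. Those of order close to 1/ε use nonconvex objectives [3, 16]. Prescribed or arbitrarily slow convergence is known for GMRES [7], for alternating projections [1], and for gradient flows and accelerated methods on convex functions [17, 19]. Closest in spirit is the work of Siegel and Wojtowytsch [17], where integrability is the constraint on the convergence curve. As far as we know, in all such results the problem is chosen after the rate or is infinite-dimensional.

We fix one finite-dimensional strongly convex quadratic fuzzy problem and vary only the starting point. Write ϑ(x) for the descent direction and ζ(x) = −‖ϑ(x)‖²/2 for the quantity in the stopping test. On this problem we prove three results.

1. For the algorithm of [15], |ζ(x^q)| can eventually dominate a given nonincreasing nonnegative sequence exactly when that sequence is summable. Consequently o(1/ε) is the optimal iteration bound.
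2. For any prescribed steps in [s_*, 1/L] with s_* > 0, the same equivalence holds for ‖ϑ(x^q)‖.
3. Under either step rule, the iterates and the objective values can converge more slowly than any given null sequence.

Section 2 collects the tools and Section 3 recalls the method. Section 4 constructs the problem. Section 5 proves the upper and lower bounds. Section 6 discusses their scope, and Section 7 concludes.

## 2. Preliminaries

The norm is Euclidean, $\mathbf 1$ is the vector of ones, and $v_+$ is the coordinatewise positive part of $v$.

**Definition 2.1.** A triangular fuzzy number $(a,b,c)$ has α-cut $[a+\alpha(b-a),\,c-\alpha(c-b)]$. A trapezoidal fuzzy number $(a,b,c,d)$ has α-cut $[a+\alpha(b-a),\,d-\alpha(d-c)]$. A fuzzy function is *strongly convex quadratic* if both endpoints of each of its cuts are quadratic polynomials with positive definite Hessian.

**Definition 2.2.** A sequence $(\beta_q)_{q\ge0}$ is *regular* if it is positive and nonincreasing and $\inf_q\beta_{2q}/\beta_q>0$. If it is summable, its *tails* are $\bar\beta_q=\sum_{i\ge q}\beta_i$. We write $a_q\asymp b_q$ if $a_q/b_q$ lies between two positive constants independent of $q$.

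Products and positive powers of regular sequences are regular. So are the tails of a regular summable sequence, since $\bar\beta_{2q}\ge\sum_{i\ge q}\beta_{2i}$.

**Lemma 2.3** ([11]). *A continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ is a uniform limit of finite sums $\sum_j\ell_j(\cdot)_+\,c_j$, where the $\ell_j$ are real affine functions and $c_j\in\mathbb R^d$.*

**Lemma 2.4** ([12]). *Let φ be a continuous real function on a compact interval $I$, and let $W\subset\varphi(I)$ be a compact interval. Then $\varphi(I')=W$ for some compact interval $I'\subset I$.*

**Lemma 2.5.** *Let $(\tau_q)$ be nonnegative, nonincreasing and summable, and let $0\le\psi_q\to0$. Each of the following holds for some regular summable sequence β:*

(i) $\tau_q=o(\beta_q)$;

(ii) $\sum_q\bar\beta_q^{\,2}<\infty$ *and* $\tau_q=o(\bar\beta_q^{\,2})$;

(iii) $\psi_q=o(\bar\beta_q)$.

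*Proof.* For positive summable $c_k$ and integers $n_k\ge1$, put
$$\beta_q=\sum_k\frac{c_kn_k}{(n_k+q)^2}.\tag{2.1}$$
This sequence is nonincreasing, $\beta_{2q}\ge\beta_q/4$, and $\sum_q\beta_q\le2\sum_kc_k$.

(i) The series $\sum2^k\tau_{2^k}$ converges, so we can choose summable $c_k$ with $2^k\tau_{2^k}=o(c_k)$. Take $n_k=2^k$. For $2^k\le q<2^{k+1}$ we have $\beta_q\ge2^{-k}c_k/9$ and $\tau_q\le\tau_{2^k}$.

(ii) Let $b_q$ be the square root of the sequence from (i), and put $\beta_q=b_q/(q+1)$. This sequence is regular, and it is summable by the Cauchy–Schwarz inequality. The adjoint form of Hardy's inequality [9] gives $\sum\bar\beta_q^{\,2}\le4\sum b_q^2$. Moreover $\bar\beta_q\ge\sum_{i=q}^{2q}\beta_i\ge b_{2q}/2\ge b_q/4$.

(iii) In (2.1) take $c_k=2^{-k}$, and take increasing $n_k$ with $\psi_q\le4^{-k}$ for $q\ge n_k$. For $n_k\le q<n_{k+1}$ we get $\bar\beta_q\ge c_{k+1}n_{k+1}/(n_{k+1}+q)\ge2^{-k-2}$. □

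## 3. Fuzzy multiobjective optimization problem

Consider the problem of minimizing fuzzy functions $\tilde{\mathcal H}_1,\dots,\tilde{\mathcal H}_n$ over $\mathbb R^m$. Fix a level α and write $[f_i,g_i]$ for the α-cut of $\tilde{\mathcal H}_i$. We assume that $f_i$ and $g_i$ are continuously differentiable.

At this level, the $j$-th component of the gH-gradient is the interval between $\partial_jf_i$ and $\partial_jg_i$. Following [15, (4.2) and (4.7)], put
$$h^i_x(v)=\sum_{j=1}^m\max\{\partial_jf_i(x)v_j,\ \partial_jg_i(x)v_j\}.$$
Let $\vartheta(x)$ be the minimizer and $\zeta(x)$ the minimum of $\max_ih^i_x(v)+\frac12\|v\|^2$. We study the iteration
$$x^{q+1}=x^q+s_q\vartheta(x^q).\tag{3.1}$$

**Algorithm 1** ([15]). Fix $\theta,\eta\in(0,1)$. In (3.1), let $s_q$ be the largest $s\in\{1,\eta,\eta^2,\dots\}$ such that, at $x=x^q$,
$$\varphi(x+s\vartheta(x))\le\varphi(x)+\theta s\,h^i_x(\vartheta(x))\quad\text{for all }i\text{ and }\varphi\in\{f_i,g_i\}.\tag{3.2}$$

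A *run* is the resulting infinite sequence. With tolerance ε and no iteration cap, the algorithm stops at
$$\mathcal N(\varepsilon)=\min\{q:\ \zeta(x^q)>-\varepsilon\}.$$

**Lemma 3.1.** *We have $\max_ih^i_x(\vartheta(x))=-\|\vartheta(x)\|^2$ and $\zeta(x)=-\frac12\|\vartheta(x)\|^2$. If $n=1$ and the cut is $[f,g]$, then $-\vartheta_j(x)$ is the point nearest to $0$ in the interval between $\partial_jf(x)$ and $\partial_jg(x)$.*

*Proof.* By positive homogeneity, the function $t\mapsto t\max_ih^i_x(\vartheta)+\frac12t^2\|\vartheta\|^2$ on $(0,\infty)$ is minimal at $t=1$. This gives the two identities.

For $n=1$ the subproblem separates into the problems $\min_v\max\{av,bv\}+v^2/2$ with $a\le b$. The solution is $-a$ if $a>0$, is $-b$ if $b<0$, and is $0$ otherwise. □

**Example 3.2.** Let $f=\frac12x_1^2+\frac12(x_2-1)^2$ and $g=(x_1-1)^2+x_2^2+2$. Then $f\le g$, and near the origin
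$$\vartheta=\big((-\partial_1f)_+,\ (-\partial_2g)_+\big).$$
One coordinate follows the lower endpoint, the other follows the upper endpoint, and neither can decrease. Our construction rests on this effect.

**Remark 3.3.** At the point $(\frac14,\frac14)$ of this example, both components of the gH-gradient contain $0$ in their interior, so the point is Pareto critical. Yet both endpoints decrease in the direction $(1,1)$. Thus, contrary to [15, Proposition 3.8], convexity does not make every critical point weakly Pareto optimal. We do not use that proposition.

## 4. Construction of the quadratic problem

We first describe a differential equation whose approximate solutions read a sequence of instructions from their initial value. We then imitate it by a recursion in which one instruction reduces the speed and two others preserve it. Finally we realize this recursion as (3.1).

### 4.1. Reading instructions from the starting point

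For $X=(\omega_1,\omega_2,b,\xi)\in\mathbb R^4$, define
$$\Gamma(X)=\begin{pmatrix}-\omega_2+(1-\|\omega\|^2)\,\omega_1\\ \omega_1+(1-\|\omega\|^2)\,\omega_2\\ 5(\omega_2)_+(\xi-b)\\ 5(-\omega_2)_+(4\sin\pi b-\xi)\end{pmatrix},\qquad \ell(X)=\xi+3\omega_2-5.$$
The pair ω is a clock. In one half of its period $b$ copies ξ, and in the other half ξ copies $4\sin\pi b$. This way of iterating a map by a flow is due to Branicky [2].

A *δ-path* is a locally Lipschitz curve $X$, defined on $[0,T]$ or $[0,\infty)$, such that $X(0)=(1,0,0,\nu)$ with $|\nu|\le4$ and $\|X'-\Gamma(X)\|\le\delta$ almost everywhere.

Let $T_k$ be the time at which the argument of ω reaches $2\pi k$. We call $[T_k,T_{k+1}]$ the *$k$-th period* and put $\xi_k=\xi(T_k)$.

**Lemma 4.1.** *There is $\delta\in(0,\frac1{10})$ such that every δ-path stays in $[-\frac92,\frac92]^4$ and the argument of ω increases with speed at least $\frac12$. Moreover, each period in its domain satisfies:*

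(i) $6\le T_{k+1}-T_k\le7$;

(ii) $|\xi_{k+1}-4\sin\pi\xi_k|\le\frac1{10}$;

(iii) *if $\xi_k\le\frac32$, then $\ell(X)\le-\frac14$ throughout the period;*

(iv) *if $\xi_k\ge\frac52$, then $\ell(X)\ge\frac14$ on a subinterval of length $\frac12$.*

*Proof.* The radius $r=\|\omega\|$ satisfies $|r'-r(1-r^2)|\le\delta$, so it cannot leave $[1-\delta,1+\delta]$. The angular speed therefore differs from $1$ by at most $2\delta$, and each period has length $2\pi+O(\delta)$.

Assume inductively that $|b(T_k)|\le4.3$ and $|\xi_k|\le4.1$. Let $Y$ solve $Y'=\Gamma(Y)$ with $Y(0)=(1,0,b(T_k),\xi_k)$. Its clock is $(\cos t,\sin t)$.

On $[0,\pi]$, the ξ-coordinate of $Y$ is constant and $|b-\xi|$ decreases by the factor $e^{-10}$. On $[\pi,2\pi]$, its $b$-coordinate is constant and $|\xi-4\sin\pi b|$ decreases by the same factor. Hence $Y$ stays in $[-4.3,4.3]^4$, and at time $2\pi$ its coordinates satisfy
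$$|b-\xi_k|<0.001,\qquad|\xi-4\sin\pi\xi_k|<0.02.$$
If $\xi_k\le\frac32$, then $\ell(Y)\le-\frac12$ on $[0,2\pi]$. If $\xi_k\ge\frac52$, then $\ell(Y(t))\ge3\sin t-\frac52>0.4$ for $|t-\frac\pi2|\le\frac14$.

The field Γ is Lipschitz on $[-5,5]^4$. Gronwall's inequality gives $\|X(T_k+t)-Y(t)\|=O(\delta)$ for $0\le t\le7$ within the domain, with an absolute constant. For small δ this proves all the assertions and the inductive hypothesis for $k+1$. □

Fix this δ. Suppose that $X_\nu$, $\nu\in[-4,4]$, are δ-paths on $[0,\infty)$ with $X_\nu(0)=(1,0,0,\nu)$, and that $X_\nu(t)$ is jointly continuous in $(\nu,t)$. The lower bound on the angular speed makes $T_k$ and $\xi_k$ continuous in ν.

Call a compact interval $I$ of parameters *$k$-full* if $\xi_k(I)\supset[-\frac72,\frac72]$. The interval $[-4,4]$ is $0$-full.

**Lemma 4.2.** *Every $k$-full interval contains three disjoint $(k+1)$-full intervals $I_a$, $a\in\{-1,1,3\}$, with $\xi_k(I_a)=[a-\frac12,a+\frac12]$.*

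*Proof.* Lemma 2.4 provides intervals with these images, and they are disjoint because their images are. The function $4\sin\pi\xi$ takes the values $4$ and $-4$ at the two ends of each image. By Lemma 4.1(ii) and the intermediate value theorem, $I_a$ is $(k+1)$-full. □

### 4.2. A recursion with prescribed speed

For an $N\times N$ matrix $P$, consider the recursion in $\mathbb R^N\times\mathbb R^N$
$$\begin{aligned}y^{q+1}&=y^q+\tfrac12s_qv^q,& v^q&=(Pz^q-y^q)_+,\\ z^{q+1}&=z^q+\tfrac12s_qd^q,& d^q&=(y^q-z^q)_+.\end{aligned}\tag{4.1}$$
Positive multiples of solutions are solutions.

**Proposition 4.3.** *There exist $N$, $P$ and a linear form ρ on $\mathbb R^N$ with the following property. For every sequence $(s_q)$ in $[s_*,1]$ with $s_*>0$, and every regular sequence β, the recursion (4.1) has a solution such that*
$$\rho(y^q)\asymp v^q_2\asymp d^q_2\asymp\|v^q\|\asymp\|d^q\|\asymp\beta_q,\qquad 0.9\,\rho(y^q)\le\rho(y^{q+1})\le\rho(y^q).$$

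*Proof.* **Step 1: the matrix.** Let $Q=[-5,5]^4$ and $\gamma=\delta/450$. By Lemma 2.3, choose $\hat\Gamma=\sum_{j=8}^N\ell_j(\cdot)_+c_j$ with $\|\hat\Gamma-\Gamma\|\le\delta/3$ on $Q$. Put
$$\ell_1=\ell,\qquad\ell_2=1,\qquad\ell_3=\dots=\ell_7=0.$$

Write a vector $u\in\mathbb R^5$ with positive first coordinate as $u=(\sigma,\sigma X)$. Let $U:\mathbb R^5\to\mathbb R^N$ be the linear map with $(Uu)_j=\sigma\ell_j(X)$.

Let $V$ be the following $5\times N$ matrix. Its first column is $(-\gamma,0)$ and its second is zero. Columns $3,\dots,7$ form the identity, and column $j\ge8$ is $(0,c_j)$. Then
$$V(Uu)_+=\sigma\big(-\gamma\,\ell(X)_+,\ \hat\Gamma(X)\big).\tag{4.2}$$
Set
$$P=\mathrm{Id}+2\lambda UV,\qquad\rho(y)=y_3-\gamma y_1.$$
Thus $\rho(y)$ is the first coordinate of $Vy$. The number $\lambda\in(0,1)$ will be small. Both λ and the $O$-constants in Steps 2 and 3 depend only on δ, $U$ and $V$. In particular, $P$ does not depend on $(s_q)$ or β.

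**Step 2: the recursion traces a δ-path.** Put $u^q=Vz^q$, with first coordinate $\sigma^q$. For $\nu\in[-4,4]$, let $z^0$ be supported on the coordinates $3,\dots,7$ with $u^0=(1,1,0,0,\nu)$, and let $y^0=z^0+\lambda(Uu^0)_+$.

Put $t_q=\frac\lambda2\sum_{i<q}s_i$ and interpolate $y$ and $z$ linearly between these times. Write $Vz(t)=u(t)=(\sigma(t),\sigma(t)X(t))$. We prove by induction that $\sigma>0$ on $[0,t_q]$, that $X$ is a δ-path there, and that
$$y^q\ge z^q,\qquad\|d^q-\lambda(Uu^q)_+\|\le\lambda^{3/2}\sigma^q.\tag{4.3}$$

This holds for $q=0$. Assume it for $q$. Lemma 4.1 gives $X(t_q)\in[-\frac92,\frac92]^4$, so $d^q=O(\lambda\sigma^q)$. On $[t_q,t_{q+1}]$ we therefore have $u(t)=u^q+O(\lambda s_q\sigma^q)$. In particular $\sigma(t)>0$ and $X(t)=X(t_q)+O(\lambda)\in Q$. Moreover,
$$u'=Vd^q/\lambda=V(Uu)_++O(\sqrt\lambda\,\sigma).$$
By (4.2),
$$(\log\sigma)'=-\gamma\,\ell(X)_++O(\sqrt\lambda),\qquad X'=\hat\Gamma(X)+\gamma\,\ell(X)_+X+O(\sqrt\lambda).\tag{4.4}$$
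On $Q$ we have $\ell\le15$ and $\|X\|\le10$, so $\gamma\ell(X)_+\|X\|\le\delta/3$. For small λ, the curve $X$ is thus a δ-path on $[0,t_{q+1}]$.

To prove (4.3) for $q+1$, fix $j$ and put $p=\lambda((Uu^q)_j)_+$. Since $d^q_j\ge0$, we have $v_j^q=(2p-d^q_j)_+$. So $y_j-z_j$ is updated by the map
$$d\mapsto d+\tfrac12s_q\big((2p-d)_+-d\big).$$
This map preserves $[0,\infty)$, fixes $p$, and has slopes in $[0,1-s_q/2]$. Consequently $y^{q+1}\ge z^{q+1}$ and
$$\|d^{q+1}-\lambda(Uu^{q+1})_+\|\le(1-\tfrac12s_q)\lambda^{3/2}\sigma^q+O(\lambda^2s_q\sigma^q).$$
Since $\sigma^{q+1}=(1+O(\lambda s_q))\sigma^q$, the right side is at most $\lambda^{3/2}\sigma^{q+1}$ for small λ. This completes the induction.

**Step 3: the effect of one period.** Write $R(t)=\rho(y(t))$. The coordinate $y_3$ is constant and $y_1$ is nondecreasing, so $R$ is nonincreasing. Also $R(0)=1$ and $R=(1+O(\lambda))\sigma$. Hence $R(t_{q+1})\ge0.9R(t_q)$ for small λ.

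Both $v^q$ and $d^q$ equal $\lambda(Uu^q)_++O(\lambda^{3/2}\sigma^q)$, and $(Uu^q)_2=\sigma^q$. Therefore
$$v^q_2\asymp d^q_2\asymp\|v^q\|\asymp\|d^q\|\asymp R(t_q).$$

By (4.4), $\log R$ decreases over a period by $\gamma\int\ell(X)_+\,dt+O(\sqrt\lambda)$. Lemma 4.1 now gives three facts for small λ.

* Over any period, $R$ is multiplied by at least $\frac12$, because the integral is at most $105$.
* If $\xi_k\ge\frac52$, then $R$ is multiplied by at most $e^{-\gamma/10}$ over the $k$-th period, because the integral is at least $\frac18$.
* If $\xi_k\le\frac32$, then $R$ is exactly constant on the $k$-th period. Indeed, every step meeting the period has $\ell(X(t_q))\le-\frac14+O(\lambda)<0$, so $v_1^q=0$.

Fix λ. It remains to choose ν so that $R(t_q)\asymp\beta_q$.

**Step 4: the choice of ν.** The paths are jointly continuous in $(\nu,t)$, so Lemma 4.2 applies. To *brake* in a period means to pass to the subinterval $I_3$. To *wait* means to pass to the shorter of $I_{-1}$ and $I_1$.

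The braking factor is known only approximately, and its errors could accumulate. Waiting removes this difficulty, because it preserves $R$ while at least halving the interval of parameters.

The maps in (4.1) are uniformly Lipschitz, and $(y^0,z^0)$ is Lipschitz in ν. So there is $\Lambda\ge1$ such that $\nu\mapsto R(t_q)$ is $\Lambda^q$-Lipschitz for all $q\ge1$. Put $A=\lceil28/(\lambda s_*)\rceil$, and choose an integer $M\ge A$ such that
$$8\cdot2^{-(M-2)k}\Lambda^{Ak}\le4^{-k}\qquad(k\ge1).\tag{4.5}$$
We have $\lambda s_*q/2\le t_q\le q$ and $6k\le T_k\le7k$. Hence, for every ν,
$$T_{2k}\le t_{Ak}\le T_{Mk}.\tag{4.6}$$

By regularity there is $c\in(0,1]$ with $\beta_{Mk}\ge c\beta_k$ for all $k$. Choose an integer $k_0\ge1$ with $2e^{-k_0\gamma/10}\le c$, and put $k_j=k_0M^j$. Rescale β so that $\beta_{k_0}=1$.

We construct nested $k_j$-full intervals $J_j$ such that $r_j=\min_{J_j}R(T_{k_j})$ satisfies
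$$\max_{J_j}R(T_{k_j})\le2r_j,\qquad1\le r_j/\beta_{k_j}\le2^{k_0+1}/c.\tag{4.7}$$
Waiting in the first $k_0$ periods gives $J_0$, with $r_0=1$. Given $J_j$, we obtain $J_{j+1}$ by treating the periods $k_j,\dots,k_{j+1}-1$ as follows.

*Case 1: $r_j\ge2^{k_0}\beta_{k_j}$.* Brake $k_0$ times and then wait. This gives $2^{-k_0}r_j\le r_{j+1}\le cr_j$. Hence $1\le r_{j+1}/\beta_{k_{j+1}}\le r_j/\beta_{k_j}$.

*Case 2: $r_j<2^{k_0}\beta_{k_j}$.* Wait throughout. This gives $r_j\le r_{j+1}\le2r_j$. Hence $1\le r_{j+1}/\beta_{k_{j+1}}\le2^{k_0+1}/c$.

In both cases we wait in all the periods $2k_j,\dots,Mk_j-1$. So $J_{j+1}$ has length at most $8\cdot2^{-(M-2)k_j}$. On this interval, (4.6) and Step 3 give
$$R(T_{k_{j+1}})=R(t_{Ak_j})=R(T_{2k_j})\ge4^{-k_j}.$$
By (4.5), this function of ν varies by at most $4^{-k_j}$ on $J_{j+1}$. This proves (4.7) for $j+1$.

Take $\nu\in\bigcap_jJ_j$. If $T_{k_j}\le t_q\le T_{k_{j+1}}$, then $r_{j+1}\le R(t_q)\le2r_j$ and $6k_j\le q\le AMk_j$. Regularity and (4.7) give $R(t_q)\asymp\beta_q$. □

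### 4.3. The fuzzy objective

Take $N$, $P$ and ρ from Proposition 4.3, and let $K=2\|P\|+1$. On $\mathbb R^N\times\mathbb R^N$ define
$$\begin{aligned}F(y,z)&=\tfrac14\|y-Pz/K\|^2+\tfrac18\|z\|^2-\mathbf 1^Tz,\\ G(y,z)&=\tfrac14\|z-Ky\|^2+K'\|y\|^2-\mathbf 1^Ty+K''.\end{aligned}$$
The function $F$ is strongly convex. On the subspace $y=0$, the quadratic part of $G-F$ is at least $\frac1{16}\|z\|^2$. We can therefore fix $K'$ so that $G-F$ is strongly convex, and then $K''$ so that $G-F>0$.

Let $m=4N+2$ and $x=(y,z,y',z',w_1,w_2)$. With $S=w_1+w_2$ and $E=w_1-w_2$, put
$$\begin{aligned}f(x)&=F(y,z)+F(y',z')+\tfrac12S^2+\tfrac18E^2,\\ g(x)&=G(y,z)+G(y',z')+\tfrac12S^2+\tfrac18E^2+\tfrac14\big(E+\rho(y')\big)^2.\end{aligned}$$
Then $f$ is strongly convex, and $g-f$ is convex and positive. Let $L$ be a common Lipschitz constant of $\nabla f$ and $\nabla g$. The term $\frac12S^2$ forces $L\ge2$.

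**Definition 4.4.** For the given level $\alpha\in[0,1)$, let $\tilde{\mathcal H}$ be the triangular fuzzy function
$$\tilde{\mathcal H}(x)=f(x)\oplus\Big(0,\,0,\,\frac1{1-\alpha}\Big)\odot(g-f)(x).$$

Its α-cut is $[f,g]$. Every endpoint of every cut has the form $f+t(g-f)$ with $t\ge0$, so $\tilde{\mathcal H}$ is strongly convex quadratic. Its gH-partial derivatives are $\partial_jf\oplus(0,0,\frac1{1-\alpha})\odot\partial_j(g-f)$, and they are continuous.

**Lemma 4.5.** *There is a ball $B$ centred at $0$ such that the following hold for $\tilde{\mathcal H}$ at every $x\in B$.*

(i) *We have $\vartheta_y=\frac12(Pz/K-y)_+$ and $\vartheta_z=\frac12(Ky-z)_+$, and likewise for $(y',z')$. Thus (3.1) acts on $(y,z/K)$ and on $(y',z'/K)$ as (4.1).*

(ii) *Put $\Delta=\frac12(E+\rho(y'))$. If $|S|>\frac14|E|+|\Delta|$, then a unit step replaces $S$ by $-\operatorname{sgn}(S)(|S|-|\Delta|)$ and $E$ by $-\frac12\rho(y')$.*

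(iii) *Put $\Pi(x)=\min\{\vartheta_{y_2},\vartheta_{z_2}\}$. If $\Pi(x)\ge(2L+4)\|\vartheta\|^2$, then every step $s\in(0,1]$ decreases $f$ and $g$ by at least $s\Pi(x)/4$, and it satisfies (3.2) for every $\theta\in(0,1)$.*

*Proof.* (i) At the origin, $\nabla_yf=\nabla_zg=0$ and $\nabla_zf=\nabla_yg=-\mathbf 1$, and likewise for the primed variables. Choose $B$ so that each of these partial derivatives stays within $\frac12$ of its value at the origin. Then apply Lemma 3.1.

(ii) The partial derivatives of $f$ and $g$ in $w_1$ are $S+E/4$ and $S+E/4+\Delta$. Those in $w_2$ are $S-E/4$ and $S-E/4-\Delta$. All four have the sign of $S$. Lemma 3.1 gives
$$\vartheta_{w_1}+\vartheta_{w_2}=-2S+\operatorname{sgn}(S)|\Delta|,\qquad\vartheta_{w_1}-\vartheta_{w_2}=-E/2-\Delta.$$

(iii) Let $\varphi\in\{f,g\}$. By Lemma 3.1, every term of $\nabla\varphi^T\vartheta$ is nonpositive. Since $\partial_{z_2}f\le-\frac12$ and $\partial_{y_2}g\le-\frac12$, we have $\nabla\varphi^T\vartheta\le-\Pi/2$. Hence
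$$\varphi(x+s\vartheta)-\varphi(x)\le-\tfrac12s\Pi+\tfrac12Ls\|\vartheta\|^2\le-\tfrac14s\Pi\le-s\|\vartheta\|^2.$$
This implies (3.2), because $h^1_x(\vartheta)=-\|\vartheta\|^2$. □

## 5. Performance analysis of the method

### 5.1. Upper bounds

The first bound is the standard sufficient decrease argument; compare [5, 10], and [6] for the passage from $O$ to $o$. We include it because it is the bound that we show to be optimal.

**Proposition 5.1.** *Let all $f_i$ and $g_i$ have $L$-Lipschitz gradients, and let $f_1$ be bounded below. Then every run of Algorithm 1 satisfies $\sum_q|\zeta(x^q)|<\infty$ and $\mathcal N(\varepsilon)=o(1/\varepsilon)$.*

*Proof.* For $\varphi\in\{f_i,g_i\}$ we have $\nabla\varphi^T\vartheta\le h_x^i(\vartheta)\le-\|\vartheta\|^2$. So (3.2) holds whenever $s\le2(1-\theta)/L$, and $s_q\ge\min\{1,2\eta(1-\theta)/L\}$. Summing (3.2) for $f_1$ gives the first assertion. The second follows from $\varepsilon\mathcal N(\varepsilon)\le\sum_q\min\{\varepsilon,|\zeta(x^q)|\}$ and dominated convergence. □

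For short steps and one strongly convex objective, more is true. The next theorem is a nonlinear relative of the result of Güntürk and Thao [8] on the absolute convergence of products of relaxed projections.

**Theorem 5.2.** *Let $n=1$, and let the lower endpoint $f$ be any μ-strongly convex function on $\mathbb R^m$ with $L$-Lipschitz gradient. If $0<s_q\le1/L$ in (3.1), then $\sum_q\|x^{q+1}-x^q\|<\infty$.*

*Proof.* Put $e^q=x^{q+1}-x^q$. By Lemma 3.1,
$$e^q_j\,\partial_jf(x^q)\le0,\qquad|e_j^q|\le|\partial_jf(x^q)|/L.\tag{5.1}$$
For a set $I$ of coordinates and a finite interval $J$ of iteration indices, write
$$l_I(J)=\sum_{q\in J}\sum_{j\in I}|e_j^q|,\qquad r_I(x)=\max_{j\in I}|\partial_jf(x)|,$$
with $r_\emptyset=0$. Write $l(J)$ when $I$ contains all coordinates.

We prove by induction on $k$ that there is $C_k=C_k(m,\mu,L)$ such that
$$l_I(J)\le C_k\big(r_I(x^a)+l_{I^c}(J)\big)\qquad\text{whenever }|I|\le k\text{ and }a=\min J.\tag{5.2}$$
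The case $k=m$ is the theorem, and the case $k=0$ holds with $C_0=1$. Let $|I|=k\ge1$. Below, $c$ and $C$ denote positive constants depending only on $m$, μ and $L$.

Let $\hat x$ minimize $f$ among the points that agree with $x$ outside $I$, and put $\Phi(x)=(f(x)-f(\hat x))^{1/2}$. Strong convexity and smoothness give $c\,r_I\le\Phi\le C\,r_I$. The gradient of $\Phi^2$ is $\nabla f(x)-\nabla f(\hat x)$, whose norm is at most $L\sqrt{2/\mu}\,\Phi(x)$. So Φ is Lipschitz.

Put
$$\gamma_q=\frac1{r_I(x^q)}\sum_{j\in I}|\partial_jf(x^q)|\,|e^q_j|,$$
with $\gamma_q=0$ if $r_I(x^q)=0$. By (5.1), performing the step only in the coordinates of $I$ decreases $\Phi^2$ by at least $\frac12r_I(x^q)\gamma_q$. It therefore decreases Φ by at least $c\gamma_q$. Performing the rest of the step gives
$$\Phi(x^{q+1})\le\Phi(x^q)-c\gamma_q+C\sum_{j\notin I}|e^q_j|.$$
Summing, we obtain
$$\sum_{q\in J}\gamma_q+\max_{q\in J}r_I(x^q)\le C\big(r_I(x^a)+l_{I^c}(J)\big).\tag{5.3}$$

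Let $\chi=\min\{\frac12,(4LC_{k-1})^{-1}\}$. We divide $J$ into consecutive blocks. Suppose that a block $J'$ starts at index $p$, and put $r=r_I(x^p)$. If $r=0$, the block consists of this one step, and $l_I(J')=0$.

Suppose that $r>0$. One of the $k$ numbers $|\partial_jf(x^p)|$, $j\in I$, equals $r$. So one of the $k$ intervals $(\chi^{i+1}r,\chi^ir]$, $1\le i\le k$, contains none of them. For such an $i$, put
$$r'=\chi^ir,\qquad I'=\{j\in I:\ |\partial_jf(x^p)|\le\chi r'\}.$$
Then $|I'|<k$. End the block as soon as $l(J')\ge r'/(2L)$, and call it *complete*. If this never happens, the block ends with $J$.

For $q\in J'$ we have $\|x^q-x^p\|<r'/(2L)$. Hence $|\partial_jf(x^q)|\ge r'/2$ for $j\in I\setminus I'$, and $r_I(x^q)\le2r$. It follows that
$$l_{I\setminus I'}(J')\le4\chi^{-k}\sum_{q\in J'}\gamma_q.$$
The inductive hypothesis for $I'$ gives
$$l(J')\le C_{k-1}\chi r'+(C_{k-1}+1)\big(l_{I\setminus I'}(J')+l_{I^c}(J')\big).$$
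In a complete block, the first term on the right is at most $l(J')/2$. Therefore
$$l(J')\le C\Big(\sum_{q\in J'}\gamma_q+l_{I^c}(J')\Big).$$
At most one block with $r>0$ is incomplete, and it has $l(J')\le r/(2L)$. Adding over the blocks and using (5.3) proves (5.2). □

### 5.2. Convergence analysis

From now on the objective is the function $\tilde{\mathcal H}$ of Definition 4.4.

**Theorem 5.3.** *Let $(s_q)$ be a prescribed sequence in $[s_*,1]$ with $s_*>0$, and let β be regular and summable. There is a starting point from which (3.1) converges to a point $x^*$, with*
$$\|\vartheta(x^q)\|\asymp\beta_q,\qquad\|x^q-x^*\|\asymp f(x^q)-f(x^*)\asymp\bar\beta_q.$$
*If all $s_q=1$, this sequence is a run of Algorithm 1 for all $\theta,\eta\in(0,1)$.*

*Proof.* Let $(y^q,z^q)$ be the solution given by Proposition 4.3. It converges because β is summable. For small $\kappa>0$, all the points
$$x^q=\kappa\,(y^q,Kz^q,0,0,0,0)$$
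lie in $B$. They satisfy (3.1) by Lemma 4.5(i). The variables $w_1,w_2$ do not move, since the partial derivatives in them vanish.

We have $\Pi(x^q)\asymp\|\vartheta(x^q)\|\asymp\kappa\beta_q$, with constants independent of κ. So Lemma 4.5(iii) applies at every step once κ is small. Fix such a κ. Then every step satisfies (3.2), which proves the last assertion.

The same lemma gives $f(x^q)-f(x^*)\ge c\bar\beta_q$ for some $c>0$. Conversely, $f$ is Lipschitz on $B$, so $f(x^q)-f(x^*)\le C\|x^q-x^*\|\le C'\bar\beta_q$. □

The line search permits much slower runs. The test (3.2) asks only for a decrease of order $\|\vartheta\|^2$, whereas the variables $(y,z)$ produce a decrease proportional to their speed. A motion of speed $a^2$ can therefore pay for an oscillation of amplitude $a$ in $(w_1,w_2)$. The variables $(y',z')$ damp this oscillation at a rate of our choice.

**Theorem 5.4.** *Let β be regular and summable, with $\sum_q\bar\beta_q^{\,2}<\infty$. There is a starting point such that, for all $\theta,\eta\in(0,1)$, Algorithm 1 takes only unit steps, converges, and satisfies*
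$$\|\vartheta(x^q)\|\asymp\bar\beta_q.$$

*Proof.* Apply Proposition 4.3 twice with unit steps. Let $(y^q,z^q)$ correspond to the regular summable sequence $\bar\beta_q^{\,2}$, and let $(y'^q,z'^q)$ correspond to $\beta_q$. Both solutions converge.

Put $D_q=\rho(y'^q)$ and $D_{-1}=D_0$, and define
$$E_q=-\tfrac12D_{q-1},\qquad\Delta_q=\tfrac12(E_q+D_q),\qquad S_q=(-1)^q\sum_{i\ge q}\Delta_i.$$
Since $0.9D_{q-1}\le D_q\le D_{q-1}$, we have $D_q/5\le\Delta_q\le D_q/4$. Thus $|S_q|\asymp\bar\beta_q$. Moreover,
$$|S_q|-\Delta_q\ge\Delta_{q+1}\ge\tfrac{0.81}5D_{q-1}>\tfrac18D_{q-1}=\tfrac14|E_q|.\tag{5.4}$$

Let $w^q=\frac12(S_q+E_q,\ S_q-E_q)$ and
$$x^q=\kappa\,(y^q,Kz^q,y'^q,Kz'^q,w^q).$$
This sequence converges, and it lies in $B$ for small $\kappa>0$. By (5.4) and Lemma 4.5(i) and (ii), it satisfies $x^{q+1}=x^q+\vartheta(x^q)$.

The increment of $S_q$ has modulus $|S_q|+|S_{q+1}|\asymp\bar\beta_q$. The increments of $E_q$ and of the two solutions of (4.1) are $O(\beta_q+\bar\beta_q^{\,2})=O(\bar\beta_q)$. Therefore
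$$\|\vartheta(x^q)\|\asymp\kappa\bar\beta_q,\qquad\Pi(x^q)\asymp\kappa\bar\beta_q^{\,2},$$
with constants independent of κ. For small κ we get $\Pi(x^q)\ge(2L+4)\|\vartheta(x^q)\|^2$ for all $q$. By Lemma 4.5(iii), the line search accepts every unit step. □

We can now state the main result.

**Theorem 5.5.** *Fix $\alpha\in[0,1)$ and the objective $\tilde{\mathcal H}$ of Definition 4.4. Let $(\tau_q)$ be nonnegative and nonincreasing.*

(i) *For any $\theta,\eta\in(0,1)$, some run of Algorithm 1 satisfies $|\zeta(x^q)|\ge\tau_q$ for all large $q$ if and only if $\sum_q\tau_q<\infty$.*

(ii) *For any prescribed steps in $[s_*,1/L]$ with $s_*>0$, some sequence (3.1) satisfies $\|\vartheta(x^q)\|\ge\tau_q$ for all large $q$ if and only if $\sum_q\tau_q<\infty$.*

(iii) *Under either step rule, and for every sequence $0\le\psi_q\to0$, there is a starting point from which the iterates converge to some $x^*$ and satisfy*
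$$\|x^q-x^*\|\ge\psi_q\quad\text{and}\quad f(x^q)-f(x^*)\ge\psi_q\qquad\text{for all large }q.$$

*Proof.* In (i), necessity follows from Proposition 5.1. Sufficiency follows from Theorem 5.4, Lemma 2.5(ii) and the identity $|\zeta|=\frac12\|\vartheta\|^2$.

In (ii), necessity follows from Theorem 5.2 and $s_q\ge s_*$. Sufficiency follows from Theorem 5.3 and Lemma 2.5(i).

Part (iii) follows from Theorem 5.3 and Lemma 2.5(iii). □

### 5.3. Complexity analysis

**Corollary 5.6.** *Consider Algorithm 1 on $\tilde{\mathcal H}$, with any $\theta,\eta\in(0,1)$. Every run has $\mathcal N(\varepsilon)=o(1/\varepsilon)$. Moreover:*

(i) *for every positive function $W(\varepsilon)=o(1/\varepsilon)$, some run has $\limsup_{\varepsilon\to0}\mathcal N(\varepsilon)/W(\varepsilon)=\infty$;*

(ii) *for every $p\in(0,1)$, some run has $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-p})$.*

*Proof.* The upper bound is Proposition 5.1.

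(i) Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k(kW(\varepsilon_k)+1)\le2^{-k}$. Let $\tau_q$ be the sum of those $\varepsilon_k$ for which $q\le kW(\varepsilon_k)$. This sequence is nonincreasing and summable. Theorem 5.4 and Lemma 2.5(ii) give a run on which $\zeta(x^q)$ never vanishes and $|\zeta(x^q)|\ge\tau_q$ for large $q$. Hence $\mathcal N(\varepsilon_k)>kW(\varepsilon_k)$ for all large $k$.

(ii) Apply Theorem 5.4 with $\beta_q=(q+1)^{-1-1/(2p)}$. Then $|\zeta(x^q)|\asymp(q+1)^{-1/p}$. □

**Example 5.7.** Take $\beta_q=(q+2)^{-3/2}/\log(q+2)$ in Theorem 5.4. The run converges along a path of infinite length, and
$$\mathcal N(\varepsilon)=\Theta\Big(\frac1{\varepsilon\log^2(1/\varepsilon)}\Big).$$
From the same starting point, the constant step $1/L$ meets the stopping test after $o(\varepsilon^{-1/2})$ iterations. This follows from Theorem 5.2 and the last line of the proof of Proposition 5.1, applied to $\|\vartheta(x^q)\|$.

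## 6. Discussion

### 6.1. Comparison with real-valued objectives

The method of [4] with step $1/L$, applied to the real-valued pair $(f,g)$, converges linearly [5, 18]. The slow runs above come from the coordinatewise form of the gH-gradient. Different coordinates follow different endpoints, so two symmetric Hessians can produce the arbitrary matrix $P$ in (4.1).

### 6.2. Several objectives and other levels

The lower bounds hold for any number $n$ of distinct objectives. Take
$$\tilde{\mathcal H}_i=\tilde{\mathcal H}\oplus\big(-(i-1)\mathbf 1^Ty\big),\qquad i=1,\dots,n.$$
Then $h^i_x(v)=h^1_x(v)-(i-1)\mathbf 1^Tv_y$. On $B$, the direction for $\tilde{\mathcal H}$ has $\vartheta_y\ge0$, so it also solves the subproblem with $n$ objectives. For the same reason, (3.2) for $i=1$ implies (3.2) for every $i$. The constructed runs are therefore unchanged.

The triangular objective depends on the chosen level α. If trapezoidal values are allowed, the single function $(f-1,f,g,g+1)$ gives all our results at every $\alpha\in[0,1]$, because its endpoints differ from $f$ and $g$ by constants. The results also hold for the interval-valued objective $[f,g]$.

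### 6.3. Limitations

The dimension and the condition numbers of $f$ and $g$ are absolute constants, but we have not computed them. The data and the starting points are special, so the theorems say nothing about typical runs. Theorem 5.3 concerns steps fixed in advance and does not cover every adaptive line search. Theorem 5.2 is proved for one objective only.

## 7. Conclusion

The convergence theorem of [15] cannot be supplemented with any rate for the iterates that holds from all starting points, even on one fixed strongly convex quadratic problem. On that problem, summability is the only restriction on nonincreasing eventual lower bounds for the criticality measure, and o(1/ε) is the optimal iteration bound. Prescribed short steps, bounded away from zero, replace summability of ‖ϑ‖² by summability of ‖ϑ‖, and this is again exact. It remains open how small the dimension can be, and whether Theorem 5.2 extends to several objectives.
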